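# The Exact Expected Value of the Network Recourse Function in Pseudo-Polynomial Time for Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subject of this paper is the optimal value of a minimum cost flow problem whose links have independent random capacities and costs. Its expected value is usually bounded rather than computed. We show that, for $m$ links and integer data of size at most $W$, its entire distribution can be computed exactly in time $(mW)^{O(w)}$ times a polynomial in the input length. Here $w$ can be taken to be the treewidth plus one, or the number of nodes touched by stochastic links. The method counts in-kilter solutions on grids of mesh $1/t$ and extrapolates to $t=0$. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. For fixed treewidth we also give deterministic fully polynomial bounds with additive error, both for networks with fixed costs and numbers of any size, and for sums of independent Lipschitz convex functions.

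## 1 Introduction

In a two-stage stochastic program, a decision is judged by its immediate cost plus the expected cost of the best response to the data revealed afterwards. When that response is a minimum cost flow, its cost is the network recourse function. With independent random links, the number of scenarios is exponential in the number of links. Computing expected recourse costs is #P-hard [8, 14], even for planar networks with unit capacities [21].

Work on this problem has therefore concentrated on bounds (see Maggioni and Spinelli [18] for a recent survey). The Edmundson-Madansky bound [17] solves $2^L$ problems for $L$ stochastic links. Wallace [23] gave a much cheaper piecewise linear bound. Donohue and Birge [10] used the out-of-kilter conditions to show that the links leaving a node can be set high or low together, and likewise the links entering it. Their upper bound is exponential only in the number of nodes. They closed by suggesting that more could be gained when the flows through different parts of the network are independent. This raises the question of whether such savings require giving up the exact value.

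Exact methods are known in special cases. Powell and Cheung [20] compute the expected recourse function on trees. Buchheim [8] gives a pseudo-polynomial method when the number of second-stage variables is fixed. On graphs of bounded treewidth there are algorithms for connectivity [2] and for longest paths [1]. The usual dynamic program does not give a polynomial method for flows. A subnetwork acts on the rest through a convex cost function, and $W$ parallel unit links with costs $1,\dots,W$, each present or absent, already produce $2^W$ such functions. We know of no earlier pseudo-polynomial algorithm for the expected minimum cost on networks of bounded treewidth.

In this paper such an algorithm is developed. Let $w$ be the width defined in Section 2. For independent links it can be made at most the treewidth plus one, or at most the number of nodes touched by stochastic links. The results are as follows.

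1. For $m$ links and integer data in $[-W,W]$, the distribution of the optimal value can be computed exactly in time $(mW)^{O(w)}$, up to a polynomial in the input length (Theorem 4.1). If the problem is always feasible, the expected value can also be computed exactly for capacities whose densities are constant between consecutive integers (Proposition 4.1).

2. Suppose only the upper capacities are random and the lowest capacities admit a flow. For fixed $w$ and numbers of any size, there is a deterministic fully polynomial method giving upper and lower bounds that differ by at most $\varepsilon$ times the range of the recourse function (Theorem 5.1).

3. For fixed width, there is a deterministic fully polynomial additive approximation of the expected minimum of a sum of independent Lipschitz convex functions on a cube (Theorem 6.1).

4. Under the Exponential Time Hypothesis, the exponent in the first result must grow linearly with $w$ (Theorem 7.1). Unless $\mathrm{FP}=\#\mathrm P$, a minor-closed class of networks admits an exact pseudo-polynomial algorithm only if its treewidth is bounded (Proposition 7.1).

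The main tool is Ehrhart's theorem [11], used to replace "there is an optimal solution" by a signed count. Signed formulas for existence have been used before; Beniamini and Nisan [5] derive one for perfect matchings from the faces of the Birkhoff polytope. The point here is that a count of primal-dual pairs factors over the independent parts of the network.

Section 2 formulates the problem, and Section 3 derives the product formula. Section 4 turns it into an algorithm. Sections 5 and 6 give the bounds, and Section 7 gives the hardness results.

## 2 Formulation of a Stochastic Network Flow Problem with Independent Blocks

Let a directed network have node set $\mathcal N$ and link set $\mathcal A$, with $n$ nodes and $m$ links. Parallel links are allowed. There are no loops or isolated nodes, so $n\le 2m$. Link $a$ has a cost $c_a$ and finite capacities $l_a\le u_a$. With the first-stage decision fixed, the recourse problem is

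$$
\begin{array}{lll}
f=&\min & \sum_{a\in\mathcal A}c_ax_a\\
&\text{subject to:}& \sum_{a\text{ leaving }i}x_a-\sum_{a\text{ entering }i}x_a=0\quad \forall\, i\in\mathcal N,\\
&& l_a\le x_a\le u_a\quad\forall\, a\in\mathcal A,
\end{array}\tag{1}
$$

with $f=+\infty$ if it is infeasible. A supply or demand $b_i$, fixed or random, is represented by a link from one extra node to $i$ with both capacities equal to $b_i$.

The links are partitioned into *blocks* $\mathcal A_1,\dots,\mathcal A_q$. The data $(l,u,c)$ of different blocks are independent. The data of each block are given by a list of realizations with positive rational probabilities. In the model of [10], each link may be taken as its own block. Let $N$ be the length of the input in bits.

**Definition:** A *junction* is a node incident to links of at least two blocks. Let $J$ be the set of junctions, and $J_p$ the set of junctions of block $p$. A *decomposition* is a tree whose vertices are subsets of $J$, called *bags*, such that each $J_p$ lies in some bag and the bags containing any given junction form a subtree. The *width* $w$ is the least positive integer for which some decomposition has all bags of size at most $w$.

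If each link is a block, $w$ is at most the treewidth of the underlying undirected graph plus one. If instead all deterministic links are put in a single block, every junction is an end of a stochastic link. Then $w$ is at most the number of such ends.

## 3 Properties of the In-Kilter Solutions

Suppose that (1) always had exactly one optimal pair of flows and node prices. We could then add, over all candidate pairs, the probability that the pair is optimal. Optimality is checked link by link, so this probability is a product over blocks. The obstacle is that a realization with ties is counted many times.

A small example shows the remedy. One unit must cross two parallel links of cost zero, whose capacities are independently 0 or 1 with equal probability. The expected number of feasible flows in multiples of $1/t$ is $(t+1)/4+1/2$. This overstates the probability of feasibility for every positive integer $t$. At $t=0$, however, it gives the correct value $3/4$.

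To make this general, two classical results are needed. Given prices $\mu\in\mathbb R^{\mathcal N}$, link $a=(i,j)$ is *in kilter* if $l_a\le x_a\le u_a$ and

$$
x_a<u_a\ \Rightarrow\ c_a-\mu_i+\mu_j\ge0,\qquad\quad x_a>l_a\ \Rightarrow\ c_a-\mu_i+\mu_j\le0 .
$$

We say that $x$ is in kilter with $\mu$ if all links are. The first result is complementary slackness.

**Theorem 3.1** (see Fulkerson [13]) *In a minimum cost flow problem with prescribed net outflows, a flow having those net outflows is optimal if and only if it is in kilter with some $\mu$. Any such $\mu$ is in kilter with every optimal flow.*

A *lattice polytope* is a polytope with integer vertices. For $\mathcal P\subset\mathbb R^r$, let $\#_t\mathcal P$ be the number of points of $\mathcal P$ whose coordinates are multiples of $1/t$.

**Theorem 3.2** (Ehrhart [11]; see [4, Chapter 3]) *If $\mathcal P$ is a nonempty lattice polytope, then $\#_t\mathcal P$ agrees, for $t=1,2,\dots$, with a polynomial of degree $\dim\mathcal P$ whose constant term is 1. If $\mathcal P$ is full-dimensional, the leading coefficient is its volume.*

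The difference of order $d+1$ of a polynomial of degree at most $d$ is zero. So, for a lattice polytope of dimension at most $d$,

$$
\sum_{t=1}^{d+1}(-1)^{t-1}\binom{d+1}{t}\,\#_t\mathcal P=\begin{cases}1&\text{if }\mathcal P\ne\emptyset,\\ 0&\text{if }\mathcal P=\emptyset.\end{cases}\tag{2}
$$

For the rest of this section, all data are integers in $[-W,W]$, where $W\ge2$. Fix a realization. Let $\mathcal K$ be the set of pairs $(x,\mu)$ such that $x$ is a circulation, $\mu\in[0,nW]^{\mathcal N}$, and $x$ is in kilter with $\mu$.

**Claim 3.1** *If (1) is infeasible, $\mathcal K$ is empty. Otherwise $\mathcal K$ is a nonempty lattice polytope.*

**Proof:** The first statement is immediate. Otherwise, fix an optimal flow $x^*$. By Theorem 3.1, $\mathcal K=\mathcal X\times\mathcal M$, where $\mathcal X$ is the set of optimal flows and $\mathcal M$ is the set of prices in $[0,nW]^{\mathcal N}$ that are in kilter with $x^*$.

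The set $\mathcal X$ is a face of the feasible region, so it is a lattice polytope by total unimodularity. The set $\mathcal M$ is defined by integer bounds and by inequalities $\mu_i-\mu_j\le c'$, with integers $|c'|\le W$. This system is also totally unimodular.

It remains to show that $\mathcal M$ is nonempty. For each inequality, draw an arc from $i$ to $j$ of length $c'$. By Theorem 3.1 the inequalities have a real solution, so there is no negative cycle. Let $\mu_i$ be the least length of a path starting at $i$, the empty path included. These prices satisfy the inequalities and lie in $[-nW,0]$. Adding $nW$ to each gives a point of $\mathcal M$. $\square$

Next we discard everything internal to a block. For $i\in J_p$, let $y_{p,i}$ be the net outflow from $i$ along the links of block $p$, and write $y_p=(y_{p,i})_{i\in J_p}$. Let $\bar{\mathcal K}$ be the image of $\mathcal K$ under $(x,\mu)\mapsto(y,\mu_J)$. This map is linear with integer coefficients. Hence $\bar{\mathcal K}$ is a lattice polytope of dimension at most $d=m+n$, and it is nonempty exactly when (1) is feasible.

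The *block problem* for $y_p$ is the minimum cost flow problem on $\mathcal A_p$ alone, with net outflow $y_{p,i}$ at each $i\in J_p$ and zero at the other nodes of the block. Let $f_p(y_p)$ be its value.

**Definition:** The vector $y$ is *balanced* if $\sum_{p:\,i\in J_p}y_{p,i}=0$ for every junction $i$. The pair $(y_p,\mu_{J_p})$ is *admissible* if $\mu_{J_p}$ extends to prices in $[0,nW]$ on all nodes of block $p$ that are in kilter with some feasible flow of the block problem.

Admissibility depends only on the data of block $p$.

**Claim 3.2** *A point $(y,\mu_J)$ lies in $\bar{\mathcal K}$ if and only if $y$ is balanced and every $(y_p,\mu_{J_p})$ is admissible. In that case $f=\sum_pf_p(y_p)$.*

**Proof:** Restricting a point of $\mathcal K$ to each block shows that the conditions are necessary. Conversely, take a flow and an extension of the prices in each block, as in the definition. A node outside $J$ belongs to one block only, so the extensions combine into one price vector. The flows combine into a circulation because $y$ is balanced. All links are in kilter, so the combined pair is in $\mathcal K$. By Theorem 3.1, the circulation is optimal in (1), and each part is optimal in its block problem. $\square$

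Let $z$ be an indeterminate. For $y_p$ and $\mu_{J_p}$ with coordinates in $\frac1t\mathbb Z$, define

$$
\gamma_{p,t}(y_p,\mu_{J_p})=E\Big[\mathbf 1\{(y_p,\mu_{J_p})\text{ is admissible}\}\,z^{\,tf_p(y_p)}\Big],
$$

where inadmissible realizations contribute zero. The exponents are integers, since a feasible block problem has an optimal flow in multiples of $1/t$. Put

$$
Z_t=\sum_{y,\ \mu_J}\ \prod_{p=1}^q\gamma_{p,t}(y_p,\mu_{J_p}),\tag{3}
$$

where the sum is over balanced $y$ and $\mu_J\in[0,nW]^J$ with coordinates in $\frac1t\mathbb Z$. Write $[z^k]Z_t$ for the coefficient of $z^k$ in $Z_t$.

**Proposition 3.1** *For every integer $v$,*

$$
\Pr\{f=v\}=\sum_{t=1}^{d+1}(-1)^{t-1}\binom{d+1}{t}\,[z^{tv}]Z_t .\tag{4}
$$

**Proof:** By independence, each product of expectations in (3) is the expectation of the product. Claim 3.2 then gives

$$
[z^{tv}]Z_t=E\big[\mathbf 1\{f=v\}\,\#_t\bar{\mathcal K}\big].
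$$

Apply (2) to $\bar{\mathcal K}$ in each realization. $\square$

## 4 Exact Evaluation of the Network Recourse Function

Formula (3) contains no minimization over the whole network. It is a sum of products of local terms, and can be evaluated along a decomposition.

**Theorem 4.1** *Let the capacities and costs be integers in $[-W,W]$, with $W\ge2$, given in independent blocks of width $w$. Then the distribution of $f$, including the probability of infeasibility, can be computed exactly by a deterministic algorithm in $(mW)^{O(w)}N^{O(1)}$ bit operations.*

**Proof:** The finite values of $f$ are integers of size at most $mW^2$. By (4), it suffices to compute $Z_t$ for each $t\le d+1\le3m+1$.

*The decomposition.* For a graph of treewidth at most $k$, Korhonen's algorithm [16] finds a tree decomposition with bags of size at most $2k+2$ in time $2^{O(k)}n$. Apply it to the graph on $J$ in which each $J_p$ is a clique. Every clique lies in a bag, so we obtain a decomposition with bags of size at most $2w$. After merging nested bags, it has $O(n)$ bags. Choose a root, and assign each block $p$ to one bag containing $J_p$.

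*The local terms.* Only $|y_{p,i}|\le mW$ can be admissible, so $\gamma_{p,t}$ has $(mW)^{O(w)}$ relevant arguments. For each argument and each realization of the block, solve the block problem. If it has an optimal flow $x^*$, then by Theorem 3.1 the pair is admissible exactly when $\mu_{J_p}$ extends to prices in $[0,nW]$ that are in kilter with $x^*$. This is a system of difference constraints, which is checked in polynomial time.

*The recursion.* Say that a block is *below* a bag $B$ if it is assigned to $B$ or to a descendant of $B$. Say that a junction is *finished* at $B$ if it occurs in a descendant of $B$ but not in $B$. By the subtree property, every block containing a finished junction is below $B$.

For vectors $\mu_B$ and $s$ indexed by $B$, let $T_B(\mu_B,s)$ be the sum of $\prod_{p\text{ below }B}\gamma_{p,t}$ over the prices of the finished junctions and the vectors $y_p$ of the blocks below $B$, subject to

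$$
\sum_{p\text{ below }B:\ i\in J_p}y_{p,i}=\begin{cases}s_i&\text{if } i\in B,\\0&\text{if } i\text{ is finished at }B.\end{cases}
$$

The table of a child $B'$ is passed to its parent $B$ as follows. For each $i\in B'\setminus B$, *eliminate* $i$ by setting $s_i=0$ and summing over $\mu_i$. For each $i\in B\setminus B'$, extend the table so that it does not depend on $\mu_i$ and vanishes unless $s_i=0$. Extend $\gamma_{p,t}$ in the same way for each block assigned to $B$.

These tables involve disjoint sets of blocks and disjoint sets of finished junctions. So, for each fixed $\mu_B$, the table $T_B$ is their convolution in $s$. Eliminating all junctions of the root gives $Z_t$.

*The work.* Since $|s_i|\le mW$, each table has $(mW)^{O(w)}$ entries. There are $O(m)$ pairwise convolutions. Each entry is a Laurent polynomial with exponents of size at most $tmW^2$. Once the denominators of the probabilities are cleared, its coefficients are integers of size at most $2^{O(N)}(mW)^{O(m)}$. The stated bound follows. $\square$

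Theorem 4.1 can be compared with the bound of [10] in four settings. In each, the links are independent, and the factor $N^{O(1)}$ is omitted.

- **Few affected nodes.** If the stochastic links touch $k$ nodes of an otherwise arbitrary network, the time is $(mW)^{O(k)}$. For any network with $m$ and $W$ polynomial in $n$, it is $2^{O(n\log n)}$. The upper bound of [10] uses up to $2^n$ evaluations, and enumeration on a complete network uses $2^{\Omega(n^2)}$.
- **Transportation.** With $k$ sources and any number of sinks, take bags consisting of the sources, the extra node and one sink. Then $w\le k+2$.
- **Vehicle allocation.** Suppose there are $k$ cities and $T$ periods, with links between consecutive periods and all demands revealed before routing. Two consecutive periods and the extra node form a bag, so $w\le2k+1$. For fixed $k$, the exact value takes time polynomial in $T$ and $W$, while the bound of [10] takes $2^{\Theta(kT)}$ evaluations.
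- **Planar networks.** Here $w=O(\sqrt n)$, so the time is $(mW)^{O(\sqrt n)}$.

A second use of Theorem 3.2 gives exact integration for continuous capacities. A bounded random variable whose density is constant between consecutive integers is the sum of an integer variable and an independent uniform variable on $[0,1]$.

**Proposition 4.1** *In the setting of Theorem 4.1, suppose (1) is feasible in every realization. Choose $L$ links, each a block by itself, and raise their upper capacities by amounts $\theta_a$ that are uniform on $[0,1]$ and independent of each other and of the other data. Then $E[f]$ can be computed exactly in time $(mW)^{O(w)}N^{O(1)}$.*

**Proof:** Fix the integer data, and write the optimal value as $f(\theta)$. Let $C=mW(W+1)+1$, which exceeds $|f(\theta)|$. Consider the full-dimensional polytope

$$
\mathcal P=\{(\theta,v):\ \theta\in[0,1]^L,\ f(\theta)\le v\le C\}.
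$$

To see that $\mathcal P$ is a lattice polytope, we show that each linear function $\alpha\cdot\theta+\beta v$ has an integer minimizer on it. If $\beta\le0$, take $v=C$ and a corner of the cube. If $\beta>0$, set $\theta_a=1$ wherever $\alpha_a\le0$. Wherever $\alpha_a>0$, represent $\theta_a$ as the flow on a new link parallel to $a$, with capacities 0 and 1 and cost $c_a+\alpha_a/\beta$. The resulting flow problem has an integral optimum. This gives an integer minimizer $\theta$, and $v=f(\theta)$ is then an integer.

Let $\theta^{(t)}$ be uniform on $\{0,1/t,\dots,1\}^L$. At these points $tf(\theta)$ is an integer, so

$$
E[\#_t\mathcal P]=(t+1)^L\big(tC-tE[f(\theta^{(t)})]+1\big).
$$

By Theorem 3.2, the left side is a polynomial in $t$ of degree $L+1$, with leading coefficient $C-E[f(\theta)]$. Theorem 4.1 evaluates the right side once all capacities are multiplied by $t$. Interpolation from $t=1,\dots,L+2$ gives the leading coefficient. $\square$

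## 5 Upper and Lower Bounds for Large Capacities and Costs

For numbers written in binary, exact evaluation is #P-hard even with two nodes (Proposition 7.1). Tight bounds can still be found. Let $u^L$ and $u^H$ be the vectors of lowest and highest upper capacities. Following the comparison made in [10], we measure the error against the range $R=f(u^L)-f(u^H)$.

Rounding the data once is not enough, because a large flow at a small saving may matter as much as a small flow at a large saving. We treat each scale of flow separately, and round the costs to suit that scale. For a network with $M$ links and $u\ge0$, let

$$
g(u,c)=\max\{-c\cdot x:\ x\text{ is a circulation},\ 0\le x\le u\}.
$$

**Claim 5.1** *If $\|u-u'\|_\infty\le\alpha$ and $\|c-c'\|_\infty\le\beta$, then*

$$
\big|\,[g(u,c)-g(u',c)]-[g(u,c')-g(u',c')]\,\big|\le M^2\alpha\beta .
$$

**Proof:** We use a sensitivity theorem of Cook, Gerards, Schrijver and Tardos [9]. Let $A$ be totally unimodular with $M$ columns, and let a linear objective have a finite maximum over both $Ax\le b$ and $Ax\le b'$. Then each optimal solution of the first problem is within $M\|b-b'\|_\infty$, in the maximum norm, of an optimal solution of the second.

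Put $c_\theta=c+\theta(c'-c)$. The functions $g(u,c_\theta)$ and $g(u',c_\theta)$ are piecewise linear in $\theta$. Where both are differentiable, their derivatives are $(c-c')\cdot x$ and $(c-c')\cdot x'$ for any respective optimal solutions $x$ and $x'$. These may be chosen with $\|x-x'\|_\infty\le M\alpha$. The derivatives then differ by at most $M^2\alpha\beta$. Integrate over $0\le\theta\le1$. $\square$

**Theorem 5.1** *Let the data be rational numbers of any size, given in independent blocks of width $w$. Suppose that only the upper capacities are random and that (1) is feasible at $u^L$. For $0<\varepsilon<1$, a deterministic algorithm finds a lower and an upper bound on $E[f]$, differing by at most $\varepsilon R$, in time $(N/\varepsilon)^{O(w)}$.*

**Proof:** If $R=0$, then $f$ is constant, so assume $R>0$. Scale the capacities to integers, and let $x^L$ be an integral optimal flow at $u^L$. Within its block, replace link $a$ by a forward link of capacity $u_a-x^L_a$ and cost $c_a$, and a backward link of capacity $x^L_a-l_a$ and cost $-c_a$. Write $u$, $u^H$ and $c$ for the data of these $M=2m$ links. Then $f$ equals a known constant minus $g(u,c)$, and $g(u^H,c)=R$.

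Let $H$ be the least positive integer such that all capacities are below $2^H$. Put $u^{(j)}=2^j\lfloor u/2^j\rfloor$. Since $u^{(0)}=u$ and $u^{(H)}=0$,

$$
g(u,c)=\sum_{j=0}^{H-1}\big[g(u^{(j)},c)-g(u^{(j+1)},c)\big].\tag{5}
$$

Define

$$
K=\lceil4HM^2/\varepsilon\rceil,\qquad \beta_j=\frac{R}{2^jK},\qquad c^{(j)}_a=\beta_j\big(\lceil c_a/\beta_j\rceil+1\big).
$$

Then $c_a+\beta_j\le c_a^{(j)}\le c_a+2\beta_j$. Replace $c$ by $c^{(j)}$ in the $j$th bracket of (5). By Claim 5.1, this changes the bracket by at most $2M^2R/K$. The sum changes by at most $\varepsilon R/2$ in every realization. It therefore suffices to compute $E[g(u^{(k)},c^{(j)})]$ exactly for $k\in\{j,j+1\}$.

The vectors $\hat u=u^{(k)}/2^j$ and $\hat c=c^{(j)}/\beta_j$ are integral, and $g(u^{(k)},c^{(j)})=(R/K)\,g(\hat u,\hat c)$. Let $\hat u^H$ be the value of $\hat u$ when $u=u^H$. If $x$ is a circulation with $0\le x\le\hat u^H$, then $2^jx$ is feasible at $u^H$, so $-c\cdot 2^jx\le R$. Hence

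$$
-\hat c\cdot x\le K-\sum_ax_a .\tag{6}
$$

We use (6) to make the numbers small without changing $g(\hat u,\hat c)$ in any realization.

First, an optimal circulation has $-\hat c\cdot x\ge0$, so $\sum_ax_a\le K$. All capacities may thus be truncated at $K$.

Second, delete the links with $\hat u^H_a=0$. By (6), every remaining directed cycle has cost at least $-K$. The costs $\hat c_a+K$ therefore have no negative cycle. A shortest path computation gives integer prices with $\hat c_a-\mu_i+\mu_{i'}\ge-K$ on every link $a=(i,i')$. Replace $\hat c$ by these reduced costs, which preserves the cost of every circulation.

Third, a link whose reduced cost exceeds $MK$ lies only on simple cycles of positive cost. It carries no flow in any optimal circulation, and may be deleted.

The remaining data are integers of size at most $MK$, which is polynomial in $N/\varepsilon$. The blocks are still independent and the width has not increased. Apply Theorem 4.1 to each of the $2H$ problems. $\square$

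## 6 Bounds for a Sum of Independent Convex Functions

Exactness came from total unimodularity. Without it there is still a way to count each optimal solution once, using a Jacobian in place of (2). This is the idea of the Kac-Rice formula (see [3]). We write the Jacobian with anticommuting variables, as Parisi and Sourlas [19] do. Determinants were evaluated along tree decompositions, for other purposes, in [6].

Let $F(x)=\sum_{p=1}^qF_p(x_{J_p})$ for $x\in[0,1]^n$, where now $J_p\subseteq\{1,\dots,n\}$. Define the width $w$ as in Section 2, with every variable appearing in some bag. Assume the following.

- The $F_p$ are independent random convex functions, each given by a list of realizations with rational probabilities.
- Each realization has Lipschitz constant at most 1 in each variable.
- For each realization, a polynomial-time procedure returns, at any rational point, its rational value and a rational subgradient with coordinates in $[-1,1]$.

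Let $N\ge n+q$ be the input length. After scaling, this model includes staircase linear programs with a fixed number of bounded variables per period, independent periods, and constraints enforced by finite penalties.

**Theorem 6.1** *Under these assumptions, for $0<\varepsilon<1$, a deterministic algorithm computes $E[\min F]$ within $\varepsilon$ in time $(N/\varepsilon)^{O(w)}$.*

**Proof:** Below, "polynomial" means bounded by a fixed power of $N/\varepsilon$, and $|\cdot|$ is the Euclidean norm. We make four errors, each at most $\varepsilon/4$. By subtracting a constant from each realization, assume $F_p(0)=0$.

*Smoothing.* Take the tangent planes $\ell_1,\dots,\ell_r$ of $F_p$ on a grid of mesh $\delta$, so that $r\le(1+1/\delta)^w$. On the cube, their maximum is within $2w\delta$ of $F_p$. Define $G_p=\beta^{-1}\log\sum_ke^{\beta\ell_k}$, which exceeds this maximum by at most $\beta^{-1}\log r$. For each variable, add the deterministic term

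$$
G_{q+i}(x_i)=\beta^{-1}\log\big(1+e^{-\beta qx_i}+e^{\beta q(x_i-1)}\big)+\lambda x_i^2/2 .
$$

Its first part smooths $q$ times the distance from $x_i$ to $[0,1]$. Without smoothing or the quadratic terms, these penalties make the minimum over $\mathbb R^n$ occur in the cube. So we may choose $1/\delta$, $\beta$ and $1/\lambda$ polynomial so that $G=\sum_pG_p$ satisfies $|\min_{\mathbb R^n}G-\min F|\le\varepsilon/4$ in every realization.

The first three derivatives of $\beta^{-1}\log\sum_ke^{\beta\ell_k}$ are a weighted mean of the slopes, $\beta$ times their covariance, and $\beta^2$ times their third central moment. Hence there is a polynomial integer $P\ge n+q$ such that, in every realization,

$$
|G(0)|,\ |\nabla G(0)|\le P,\qquad P^{-1}I\preceq\nabla^2G\preceq PI,\qquad \|\nabla^2G(x)-\nabla^2G(x')\|\le P|x-x'| .
$$

*The Jacobian.* Let $\rho(s)=\frac\alpha2e^{-\alpha|s|}$, and let $\xi$ have $n$ independent coordinates with density $\rho$. Then $E|\xi|^2=2n/\alpha^2$. Fix a realization. The map $\nabla G$ is a diffeomorphism of $\mathbb R^n$, and the point $X$ with $\nabla G(X)=\xi$ has density

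$$
h(x)=\det\nabla^2G(x)\,\prod_{i=1}^n\rho\big(\partial_iG(x)\big).
$$

Strong convexity gives

$$
0\le G(X)-\min G\le P|\xi|^2/2,\qquad |X|\le P(|\xi|+P),\qquad |\min G|\le2P^3 .
$$

In particular, $X$ lies in $Q=[-2P^2,2P^2]^n$ unless $|\xi|>1$, which has probability at most $2n/\alpha^2$. Therefore

$$
\Big|\int_QGh\,dx-\min G\Big|\le\frac{Pn}{\alpha^2}+\frac{4P^3n}{\alpha^2}.
$$

This is at most $\varepsilon/4$ for a polynomial $\alpha$.

*Discretization.* The function $\log h$ has Lipschitz constant at most $nP^2+\alpha\sqrt nP$. On $Q$, both $|G|$ and $|\nabla G|$ are polynomial. Replace the integral by a Riemann sum of mesh $\eta$. Inside $\rho$, replace each $\partial_iG_p$ by a multiple $y_{p,i}$ of $\eta$ within distance $\eta$, chosen as a function of $G_p$ and $x_{J_p}$ only. On each cell, these steps change $\log h$ and $G$ by at most $\eta$ times a polynomial. Since $\int h=1$, the error is at most $\varepsilon/4$ for a polynomial $1/\eta$.

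*Factorization.* Let $\psi_i,\bar\psi_i$, $i=1,\dots,n$, generate an exterior algebra, and let $\sigma$ be a commuting symbol with $\sigma^2=0$. For any matrix $A$, the coefficient of $\prod_i\bar\psi_i\psi_i$ in $\exp(\sum_{i,j}A_{ij}\bar\psi_i\psi_j)$ is $\det A$. Put

$$
\Psi_p=(1+\sigma G_p)\exp\Big(\sum_{i,j\in J_p}\partial_i\partial_jG_p\ \bar\psi_i\psi_j\Big).
$$

These elements have even degree, so they commute. The coefficient of $\sigma\prod_i\bar\psi_i\psi_i$ in $\prod_p\Psi_p$ is $G\det\nabla^2G$. Define

$$
\gamma_p(y_p,x_{J_p})=E\big[\mathbf 1\{\text{the rounded gradient of }G_p\text{ at }x_{J_p}\text{ is }y_p\}\,\Psi_p\big].
$$

By independence, the expected Riemann sum is the coefficient of $\sigma\prod_i\bar\psi_i\psi_i$ in

$$
\eta^n\sum_{x,y}\ \prod_i\rho\Big(\sum_{p:\,i\in J_p}y_{p,i}\Big)\prod_p\gamma_p(y_p,x_{J_p}).
$$

The recursion of Theorem 4.1 evaluates this, with $x$ in place of $\mu$. To eliminate $i$, multiply by $\rho(s_i)$, sum over $s_i$ and $x_i$, and take the coefficient of $\bar\psi_i\psi_i$. This is valid because no later factor involves $i$. Each table has $(N/\varepsilon)^{O(w)}$ entries, each with $2^{O(w)}$ real coordinates.

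Finally, the result is a sum of products of at most $2n+q$ real inputs, namely values of $\rho$ and coordinates of the $\gamma_p$. The number of products and the size of each input are at most the exponential of a polynomial. Computing the inputs to polynomially many bits therefore makes the last error at most $\varepsilon/4$. $\square$

## 7 Limits on Exact Evaluation

The Exponential Time Hypothesis (ETH) asserts that, for some $s>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{s\nu})$. By the sparsification lemma [15] and the usual splitting of variables, it implies the same statement with $\nu$ the size of the formula and with each variable occurring at most three times.

The reduction below packs many equations into the digits of one number, as is done for integer programs in [12]. Links that carry all or nothing are also a known source of hardness on bounded treewidth [7].

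**Theorem 7.1** *Assume ETH. There is a $\delta>0$ with the following properties.*

*(a) For each fixed $n\ge30$, no algorithm computes $E[f]$ on networks with at most $n$ nodes in time $(mW)^{\delta n}N^{O(1)}$.*

*(b) No algorithm computes $E[f]$ in time $O(2^{\delta n\log n})$ on all networks with $m,W\le n^5$.*

*Both statements hold with fixed costs in $\{0,-1\}$, zero lower capacities, and independent integer upper capacities taking at most two values.*

**Proof:** *An exact cover problem.* Take a formula as above. Create one element for each variable, each clause and each occurrence of a literal, and let $e$ be the number of elements. For each variable and truth value, form the set consisting of the variable and the occurrences that this value makes false. For each clause and each nonempty subset of its occurrences, form the set consisting of the clause and that subset.

Exact covers correspond to satisfying assignments. Each set has at most 4 elements, and each element lies in at most 7 sets.

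*Digits and groups.* Let $\ell$ be an integer with $\max\{44,\log_2e\}\le\ell\le2e$, and put $k=\lceil2e/\ell\rceil$. Give each element $i$ a digit position $d(i)\in\{0,\dots,\ell-1\}$, so that elements sharing a set get different positions and no position is used more than $k$ times. This can be done greedily, since at each step at most 21 positions conflict and at most $\ell/2$ are full.

Divide the elements into $k$ groups, each with distinct positions. A set shares a position with at most $28k$ sets, itself included. So the sets can be divided greedily into $28k$ groups, within which no two sets share a position.

*The random links.* Let $r=29k$. The nodes $v_0,\dots,v_r$ are a source, then the groups of sets, then the groups of elements. For each set $S$, create a link of size $\sum_{i\in S}8^{d(i)}$ from $v_0$ to the group of $S$. For each $i\in S$, create a link of size $8^{d(i)}$ from the group of $S$ to the group of $i$. Independently, the capacity of each link is its size or zero, with equal probability.

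Let $\mathcal E$ be the event that, at every group of sets, the entering and leaving capacities are equal, and at every group of elements, the entering capacity is the sum of $8^{d(i)}$ over that group. None of these sums has a carry in base 8. So $\mathcal E$ occurs exactly when the links of each set are all present or all absent, and the present sets form an exact cover. Thus $\Pr(\mathcal E)>0$ if and only if the formula is satisfiable.

*Recovering $\Pr(\mathcal E)$.* For $1\le j\le r$, let $Y_j$ be the total random capacity from $\{v_0,\dots,v_{j-1}\}$ to $\{v_j,\dots,v_r\}$. All random links go forward, so $Y_j$ is the sum of entering minus leaving capacity over $v_j,\dots,v_r$. Hence $\mathcal E=\{Y=y^*\}$ for a known integer vector with $0\le y_j^*\le k8^\ell$. By inclusion and exclusion,

$$
\Pr(\mathcal E)=\sum_{\chi\in\{0,1\}^r}(-1)^{\chi_1+\dots+\chi_r}\Pr\{Y\ge y^*+\chi\}.
$$

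Fix $y=y^*+\chi$, and put $D=k8^\ell+1$. For each $j$, add a link $(v_{j-1},v_j)$ of capacity $D-y_j$ and a link $(v_j,v_{j-1})$ of capacity $D$. Consider the cuts separating $v_0$ from $v_r$. If the source side is not an initial segment, the cut has capacity at least $D$. The initial segments have capacities $Y_j+D-y_j$. So the maximum flow value $V$ is at least $D$ exactly when $Y\ge y$.

Give all these links cost zero. Add a link $(v_r,v_0)$ of cost $-1$ and capacity $D'$, so that $f=-\min\{V,D'\}$. The values of $E[f]$ for $D'=D-1$ and $D'=D$ differ by $\Pr\{Y\ge y\}$.

*The running time.* Satisfiability is thus decided by $2^{r+1}=2^{o(e)}$ evaluations of $E[f]$. Each has $29k+1$ nodes, $m=O(e)$ links and $W=k8^\ell+1$.

For (a), let $k_0=\lfloor(n-1)/29\rfloor$ and $\ell=\lceil2e/k_0\rceil$. Then $k\le k_0$, so there are at most $n$ nodes. For large $e$, we have $n\log(mW)\le Ce$ with an absolute constant $C$.

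For (b), let $\ell=\lceil\log_2e\rceil$. Then $n=\Theta(e/\log e)$ and $W=O(e^4)$. For large $e$, we have $m,W\le n^5$ and $n\log n\le Ce$.

In either case, a sufficiently small $\delta$ contradicts ETH. $\square$

Since $w\le n$, part (a) shows that the exponent in Theorem 4.1 has the right order. For two-point capacities, $E[f]$ equals the Edmundson-Madansky bound. Part (b) therefore shows that, under ETH, neither can be computed at the $2^{O(n)}$ cost of the bound in [10].

**Proposition 7.1** *Assume $\mathrm{FP}\ne\#\mathrm P$, and let the links be independent, with integer data.*

*(a) Even with two nodes, $E[f]$ cannot be computed in time polynomial in $N$ alone.*

*(b) On the networks whose underlying simple graphs lie in a given minor-closed class, $E[f]$ can be computed in time polynomial in $N$ and $W$ if and only if the class has bounded treewidth.*

**Proof:** For (a), take parallel links of cost zero whose capacities are $0$ or $u_a$ with equal probability, and a return link as in the preceding proof. Two evaluations count the subsets of the numbers $u_a$ with sum at least $D$, which is #P-hard.

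For (b), sufficiency is Theorem 4.1. A minor-closed class of unbounded treewidth contains every planar graph [22]. Provan [21] proved that computing the probability of a path from source to sink, under independent link failures, is #P-hard for planar acyclic networks with source and sink on a common face. Give surviving links capacity one and cost zero. Add a return link of capacity one and cost $-1$. The network remains planar, and $-E[f]$ is that probability. $\square$

## 8 Conclusion

Donohue and Birge showed that network structure moves the cost of an upper bound from the links to the nodes. For integer data of moderate size, the same is true of the exact value, and only the nodes in one bag of a decomposition enter the exponent. Flows in different parts of the network need not be independent. It is enough that the optimality conditions of those parts are independent once the flows and prices at their junctions are fixed.

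The results concern one recourse stage, evaluated at a given first-stage decision. They do not cover multistage problems in which flows are committed before later data are seen. The polynomials also have high degree, and no computational experiments are reported here. A natural next step is to find narrower valid ranges for the junction flows and prices, since these ranges determine the size of the tables.
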